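# Non-Recursive Relational Bayesian Networks over the Real Numbers: Semantics and Computable Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference in non-recursive relational Bayesian networks is known to be decidable over an infinite domain if the domain is countable, has no internal structure, and the combination function *mean* is not used. We drop these three restrictions together. The domain is the real line, probabilities and constraints may be arbitrary semialgebraic functions and conditions, and maximum, noisy-or and the mean over the unit interval may be nested freely. We give such networks a countably additive semantics and show that all aggregation over random atoms can be eliminated. The probability of every first-order query can then be computed to any precision, and it is decidable whether it equals 0 or 1. The same holds over every o-minimal expansion of the real field with a decidable theory. Among expansions by closed sets, no other structure admits computable inference: without o-minimality, one random unary predicate interprets true arithmetic.

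## 1 INTRODUCTION

A relational Bayesian network (RBN) describes a distribution on the interpretations of several relation symbols (Jaeger 1997). Each symbol has a formula that gives the probability of its atoms in terms of relations generated earlier. These formulas aggregate over the domain by combination functions, chiefly maximum, noisy-or and mean. Jaeger (1998) showed that RBNs also define distributions over a countably infinite set. Without recursion, their combination functions can there be eliminated much as quantifiers are, and inference is decidable.

That paper points out three limits of its result. The semantics needs a countable domain. The mean has no value on infinite multisets. Finally, the domain is a bare set: with a successor function and recursion, inference becomes undecidable, and Jaeger suggests that structure on the domain may have the same effect in other formalisms.

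Many models meet all three limits at once. Consider the rule

$$\textit{contact}(v,w)\ \text{ holds with probability }\ \frac{1}{1+(v-w)^2}. \tag{1}$$

Its objects are locations, or perhaps time points or latent features. They form a continuum, and their geometry enters the probabilities. The risk of infection at $v$ may depend both on the existence of an infectious contact at a certain distance and on the proportion of infectious contacts overall.

Two obstacles arise. First, with uncountably many independent random choices, first-order statements are in general not measurable, and independence does not determine their probabilities. Second, means produce integrals, which are not semialgebraic, and maxima then produce suprema of integrals. One cannot simply approximate these numerically, because noisy-or is discontinuous on infinite domains: applied to infinitely many copies of a number, it tests whether that number is exactly 0.

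We overcome both obstacles for non-recursive networks over any o-minimal expansion of the real field, with means taken over the unit interval.

- There is a probability space of structures on $\mathbb R$ that satisfies a separability condition. All such spaces give a first-order query the same probability (theorem 3.2).
- Every network is equivalent to one in which no random atom lies in the scope of a combination function. Each ground atom then has a bounded number of parents (theorem 4.7).
- Given a decision procedure for the background theory, query probabilities can be approximated to any precision, uniformly in the real parameters of the query. The parameter sets on which the probability is 0 or 1 can be determined exactly (corollary 4.8). For the real field this is unconditional.

We also prove a converse. For expansions of the real field by closed sets, for instance by continuous functions, inference is computable if and only if the structure is o-minimal and has a decidable theory (theorem 5.1).

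We do not claim that equality of arbitrary query probabilities is decidable. Over the real field, for networks built from mean and noisy-or, that problem is equivalent to deciding equality of semialgebraic volumes (proposition 4.9).

## 2 COUNTABLE DOMAINS

### 2.1 THE BACKGROUND STRUCTURE

Let $\mathscr R=(\mathbb R,<,+,\cdot,0,1,\ldots)$ be an expansion of the real field in a countable, effectively given language $L$. *Definable* means definable in $\mathscr R$ without parameters, and *$K$-definable* allows parameters from $K$. We write $[\theta]$ for the indicator function of an $L$-formula $\theta$.

The structure $\mathscr R$ is *o-minimal* if every $\mathbb R$-definable subset of $\mathbb R$ is a finite union of points and intervals. The real field is o-minimal and has a decidable theory (Tarski 1951). Its expansion by $\exp$ is o-minimal (Wilkie 1996), and is decidable if Schanuel's conjecture holds (Macintyre & Wilkie 1996).

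Our definitions make sense for every $\mathscr R$. **All results before section 5 assume that $\mathscr R$ is o-minimal.** We use the following standard facts (Pillay & Steinhorn 1986, van den Dries 1998).

**(O1)** For every formula $\theta(\boldsymbol v,w)$, the number of boundary points of $\{w\mid\theta(\boldsymbol d,w)\}$ is bounded independently of $\boldsymbol d$. Consequently, the members of a definable family of finite sets are listed by finitely many definable functions. Also, the length of $\{w\in[0,1]\mid\theta(\boldsymbol d,w)\}$ is a definable function of $\boldsymbol d$.

**(O2)** For every $\mathbb R$-definable $f:\mathbb R\to\mathbb R$ there is a finite set such that, on each interval of its complement, $f$ is continuous and either constant or strictly monotone.

**(O3)** Definable closure, written dcl, is a pregeometry on $\mathbb R$. A $C$-definable subset of $\mathbb R^n$ that contains a tuple independent over $C$ has nonempty interior.

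A construction is called *effective* if it is computable with an oracle for the theory of $\mathscr R$. The bounds in (O1) are found effectively by trying $0,1,2,\ldots$ in turn.

### 2.2 NETWORKS

Let $S=\{r_1,\ldots,r_k\}$ be a set of new relation symbols.

**Definition 2.1** The *probability formulas* over $S$ are generated by the following rules.

(i) (Definable functions) Every definable function $f(\boldsymbol v)$ with values in $[0,1]$ is a probability formula.

(ii) (Atoms) So is $r(\boldsymbol t(\boldsymbol v))$, where $r\in S$ and $\boldsymbol t$ is a tuple of definable functions.

(iii) (Convex combinations) From $F_1,F_2,F_3$ we may form $F_1F_2+(1-F_1)F_3$.

(iv) (Links) From $F_1,\ldots,F_m$ we may form $h(F_1,\ldots,F_m)$, where $h:[0,1]^m\to(0,1)$ is Lipschitz. The function $h$ is given by a rational Lipschitz constant $\Lambda$ for the $\ell^1$-norm and an algorithm that approximates it at rational points.

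(v) (Combination functions) From $F$ and a variable $w$ we may form $\textit{max}\{F\mid w\}$, $\textit{n-o}\{F\mid w\}$ and $\textit{mean}\{F\mid w\}$.

A formula is *deterministic* if it contains no atom. It is *local* if no atom occurs in the scope of a combination function.

Links are not part of Jaeger's syntax. They cost little in the proofs and allow, for example, logistic regression on aggregated values.

**Definition 2.2** A *sample* is a sequence $s=(s_i)_{i\ge1}$ of distinct points that is equidistributed in $(0,1)$. A *domain* is an elementary substructure $K\preceq\mathscr R$ together with a sample contained in $K$.

Let $\mathscr M$ be an $S$-structure on $K$ and $\boldsymbol d$ a tuple from $K$. The value $F(\boldsymbol d)[\mathscr M]$ is defined in the evident way for (i)–(iv), with atoms taking the values 0 and 1. For (v), put $y_w:=F(\boldsymbol d,w)[\mathscr M]$. The values of *max*, *n-o* and *mean* are, respectively,

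$$\sup_{w\in K}y_w,\qquad 1-\inf_{W\subseteq K\text{ finite}}\ \prod_{w\in W}(1-y_w),\qquad \limsup_{n\to\infty}\frac1n\sum_{i\le n}y_{s_i}.$$

We will see that the last limit almost surely exists, and that query probabilities depend on neither $K$ nor $s$.

Probability formulas are closed under complements $1-F$, products, substitution of definable functions for variables, and definition by finitely many definable cases. Finite maxima are obtained by a case distinction on a bound variable. Jaeger's more general forms of *max* and *n-o* are therefore available: tuples of variables are bound by nesting, and a constraint $c$ is imposed by a factor $[c]$. The mean over a nonempty finite definable set, or over a bounded definable subset of the line of positive length, is obtained by substituting its quantile function for $w$.

Every first-order formula $\phi(\boldsymbol v)$ over $L\cup S$ translates into a $\{0,1\}$-valued probability formula, with complement, product and *n-o* expressing $\neg$, $\wedge$ and $\exists$. We therefore allow any probability formula $F$ as a *query* and ask for its expected value.

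**Definition 2.3** A *network* $N$ assigns to each $r_i$ a probability formula $F_{r_i}(\boldsymbol v)$ over $\{r_1,\ldots,r_{i-1}\}$, where $|\boldsymbol v|$ is the arity of $r_i$. Let $\mathrm{At}(K)$ be the set of ground atoms $r(\boldsymbol d)$ with $r\in S$ and $\boldsymbol d$ from $K$. A *seed* is a map $U:\mathrm{At}(K)\to(0,1]$. It determines a structure $\mathscr M_U$ by

$$\mathscr M_U\models r_i(\boldsymbol d)\quad\text{iff}\quad U(r_i(\boldsymbol d))\le F_{r_i}(\boldsymbol d)[\mathscr M_U]\qquad(i=1,\ldots,k). \tag{2}$$

Thus our networks are non-recursive. For countable $K$ we let the values of $U$ be independent and uniform. Every $F(\boldsymbol d)[\mathscr M_U]$ is then measurable. Given the earlier relations, the $r_i$-atoms are independent with the prescribed probabilities, as in (Jaeger 1998).

**Example 2.4** Let $F_{\textit{source}}(v)$ be $v$ on $[0,1]$ and 0 elsewhere, and let $F_{\textit{contact}}$ be given by (1). Put

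$$\begin{aligned}
A(v)&:=\textit{mean}\{\textit{contact}(v,w)\,\textit{source}(w)\mid w\},\\
B(v)&:=\textit{n-o}\{[\,|v-w|=\tfrac12\,]\,\textit{contact}(v,w)\,\textit{source}(w)\mid w\},\\
F_{\textit{sick}}(v)&:=B(v)+(1-B(v))A(v).
\end{aligned}$$

Contact with a source at distance exactly $1/2$ always causes sickness. Otherwise the risk equals the overall exposure $A(v)$.

## 3 THE CONTINUUM: SEMANTICS

For $K=\mathbb R$, equation (2) still turns every seed into a structure. However, independence of the values of $U$ no longer determines query probabilities.

To see this, take $F_r(v,w)=1/2$. Over a countable domain, $\forall v\exists w\,r(v,w)$ has probability 1. Over $\mathbb R$, start with independent uniform values, draw a further independent uniform point $v_0$, and reset $U(r(v_0,w))$ to 1 for all $w$. The joint distribution of any countably many values is unchanged, but the sentence is now always false.

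The same difficulty occurs for stochastic processes in continuous time. We adopt the remedy of Doob (1937) and require that each quantity of interest be determined by a countable part of the domain.

**Definition 3.1** A *realization* consists of a sample $s$ and a complete probability space carrying independent random variables $U(a)$, $a\in\mathrm{At}(\mathbb R)$, each uniform on $(0,1]$.

It is *separable* if for all $N$, $F$ and $\boldsymbol d$ there is a countable $K\preceq\mathscr R$, containing $s$ and $\boldsymbol d$, such that the value of $F(\boldsymbol d)$ obtained over $\mathbb R$ from $U$ almost surely equals the value obtained over $K$ from $U{\restriction}\mathrm{At}(K)$.

**Theorem 3.2** Let $\mathscr R$ be o-minimal. Separable realizations exist. For all $N$, $F$ and $\boldsymbol d$, the expected value of $F(\boldsymbol d)$ is the same in all separable realizations and over all countable domains that contain $\boldsymbol d$.

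We denote this value by $P^N_F(\boldsymbol d)$. For a first-order query it is the probability of the query. The theorem is proved in section 4.3, since it rests on the same analysis as inference does.

## 4 THE CONTINUUM: INFERENCE

We begin with an informal computation of the probability of $\textit{sick}(0)$ in example 2.4. As $w$ runs through the sample, the atoms $\textit{contact}(0,w)$ and $\textit{source}(w)$ are new at each step. Their randomness should average out, leaving

$$A(0)=\int_0^1\frac{w}{1+w^2}\,dw=\tfrac12\ln2 .$$

In $B(0)$ only the points $w=\pm\frac12$ matter, and their randomness remains: $B(0)=1$ with probability $\frac45\cdot\frac12$. The answer should be $\frac25+\frac3{10}\ln2$.

In general we will divide the range of $w$ into finitely many points, whose atoms are kept, and finitely many intervals, on which a law of large numbers applies. Section 4.1 provides this law for all real parameters simultaneously. Section 4.2 shows that the points can be chosen definably, although the probabilities involved need not be definable.

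### 4.1 ALMOST SURE PROPERTIES

The set $\mathrm{At}(\mathbb R)$ is a finite disjoint union of powers of $\mathbb R$, so we can speak of definable maps into it. The following notion takes the place of the extension axioms used by Jaeger.

**Definition 4.2** A *curve* over $K$ consists of an open interval $J\subseteq(0,1)$ with rational endpoints and $K$-definable maps $a_1,\ldots,a_m:J\to\mathrm{At}(\mathbb R)$, such that each $a_j$ is injective and $a_1(w),\ldots,a_m(w)$ are distinct for every $w\in J$.

A seed $U$ on the domain $(K,s)$ is *generic* if for every curve over $K$ and every box $B\subseteq(0,1]^m$ with rational corners,

$$\frac1n\,\bigl|\{i\le n\mid s_i\in J,\ (U(a_j(s_i)))_{j\le m}\in B\}\bigr|\ \longrightarrow\ |J|\cdot\mathrm{vol}(B). \tag{3}$$

**Lemma 4.3** Over a countable domain, almost every seed is generic.

**Proof:** Fix a curve and a box. By injectivity, each set $\{a_1(s_i),\ldots,a_m(s_i)\}$ meets at most $m^2$ of the others. The indices $i$ with $s_i\in J$ can therefore be split into $m^2+1$ classes within which these sets are disjoint. The strong law of large numbers in each infinite class, together with the equidistribution of $s$, gives (3) almost surely. There are only countably many curves and boxes. □

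Over $\mathbb R$ there are uncountably many curves, and a different argument is needed. Call a sample *independent* if it is dcl-independent. Almost every sequence of independent uniform points is an independent sample, because the closure of a finite set is countable.

We use the following theorem of Mycielski (1967). If $X$ is an atomless standard probability space and $C_m\subseteq X^m$ has measure 1 for every $m\ge1$, then $X$ has a subset of cardinality $2^{\aleph_0}$ all of whose $m$-tuples of distinct elements lie in $C_m$, for every $m$.

**Theorem 4.4** Let $s$ be an independent sample. The set $\Gamma$ of generic seeds on $(\mathbb R,s)$ has outer measure 1 for the product measure on $(0,1]^{\mathrm{At}(\mathbb R)}$.

**Proof:** We label the atoms so that, along a curve, the labels are piecewise constant. We then assign a sequence of seed values to each label.

*Step 1: labels.* Extend $\{s_i\mid i\ge1\}$ to a dcl-basis $Q$ of $\mathbb R$. Each ground atom $a$ has a *support*, the smallest finite subset of $Q$ whose closure contains the arguments of $a$. Enumerate the definable maps from powers of $\mathbb R$ to $\mathrm{At}(\mathbb R)$ as $\alpha_1,\alpha_2,\ldots$.

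Suppose that the support of $a$ contains a sample point. Let $i(a)$ be the largest index of such a point, and let $\boldsymbol b$ list the rest of the support in increasing order. Let $\nu$ be least with $a=\alpha_\nu(\boldsymbol b,s_{i(a)})$. The *label* of $a$ is $\ell(a):=(\boldsymbol b,\nu)$. Other atoms have no label. The map $a\mapsto(\ell(a),i(a))$ is injective.

*Step 2: labels along a curve.* Let $J$ be a rational interval and let $a:J\to\mathrm{At}(\mathbb R)$ be injective and $\mathbb R$-definable. We claim that $J$ splits into finitely many points and intervals such that, for all sufficiently large $i$ with $s_i\in J$, we have $i(a(s_i))=i$, and $\ell(a(s_i))$ depends only on the interval containing $s_i$.

Write $a(w)=\alpha(\boldsymbol c,w)$, where $\alpha$ is definable and $\boldsymbol c$ is an increasing tuple from $Q$. Let $i$ exceed the indices of all sample points in $\boldsymbol c$. The support of $a(s_i)$ lies in $\boldsymbol c\cup\{s_i\}$. It contains $s_i$, since otherwise injectivity would give $s_i\in\mathrm{dcl}(\boldsymbol c)$. Hence $i(a(s_i))=i$, and the label is $(\boldsymbol b,\nu)$ for a subtuple $\boldsymbol b$ of $\boldsymbol c$.

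Next we bound $\nu$ independently of $i$. This is immediate if $\boldsymbol b=\boldsymbol c$. Otherwise let $\boldsymbol e$ be the rest of $\boldsymbol c$, and reorder the arguments of $\alpha$ accordingly. The set

$$\{\boldsymbol e'\mid\alpha(\boldsymbol b,\boldsymbol e',s_i)=a(s_i)\}$$

is definable over $\boldsymbol b,s_i$ and contains $\boldsymbol e$. By (O3) it has nonempty interior. For any $\boldsymbol x$ and $w$, only countably many values of $\alpha(\boldsymbol x,\cdot,w)$ have a preimage with nonempty interior. These values form an $\mathbb R$-definable set, which is therefore finite. By (O1) they are listed by finitely many definable functions of $(\boldsymbol x,w)$. One of these functions maps $(\boldsymbol b,s_i)$ to $a(s_i)$. As $\boldsymbol c$ has finitely many subtuples, we obtain a bound $\nu\le M$.

The label of $a(s_i)$ is now determined by which of the finitely many equations

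$$a(w)=\alpha_\nu(\boldsymbol b,w)\qquad(\boldsymbol b\subseteq\boldsymbol c,\ \nu\le M)$$

hold at $w=s_i$. Each holds on a finite union of points and intervals. This proves the claim.

*Step 3: a sufficient condition for genericity.* Let $X$ be the space of sequences in $(0,1]$, with the product measure. Call a family $(\xi_\ell)$ in $X$ *free* if, for all distinct $\ell_1,\ldots,\ell_m$, the sequence $(s_i,\xi_{\ell_1}(i),\ldots,\xi_{\ell_m}(i))_i$ is equidistributed in the unit cube. The empty family is free. By the strong law of large numbers, a countable free family almost surely stays free when countably many independent random elements of $X$ are added.

Suppose that $(\xi_\ell)$ is a free family indexed by the labels, and that

$$U(a)=\xi_{\ell(a)}(i(a))\quad\text{for all labeled }a. \tag{4}$$

Then $U$ is generic. Indeed, given a curve, split $J$ by step 2 so that the labels of $a_1(s_i),\ldots,a_m(s_i)$ are eventually constant on each subinterval. These labels are distinct, since the atoms are distinct and have the same index $i$. Freeness gives (3) on each subinterval, and hence on $J$.

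*Step 4: outer measure.* Let $A$ be a set of positive measure in the product $\sigma$-algebra. We must show that $A$ meets $\Gamma$. Membership in $A$ depends on countably many atoms. Choose a countable $Q'\subseteq Q$ containing their supports and all $s_i$. Call an atom *old* if its support lies in $Q'$, and a label $(\boldsymbol b,\nu)$ *old* if $\boldsymbol b\subseteq Q'$. There are countably many of each, and a labeled atom is old exactly when its label is.

Choose independently at random the sequences $\xi_\ell$ for old labels and the values $U(a)$ for old unlabeled atoms. Define $U$ on the remaining old atoms by (4). The values on old atoms are then independent and uniform. So with positive probability they guarantee membership in $A$, and almost surely the old sequences form a free family. Fix a choice with both properties.

Let $C_m\subseteq X^m$ consist of the tuples whose addition keeps this family free. Each $C_m$ has measure 1. There are at most $2^{\aleph_0}$ labels, so Mycielski's theorem supplies sequences for all other labels such that the whole family is free. Complete $U$ by (4), and arbitrarily on the remaining unlabeled atoms. Then $U\in A\cap\Gamma$. □

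### 4.2 DETERMINISTIC FORMULAS

A deterministic formula need not describe a definable function. We show that definable functions nevertheless control where it is small, where it is close to 1, and how much it varies.

For bounded nonnegative functions on the same set, write $f\sim g$ if

$$f(\boldsymbol x_n)\to0\iff g(\boldsymbol x_n)\to0\qquad\text{for every sequence }(\boldsymbol x_n).$$

Equivalently, for every $\epsilon>0$ there is $\delta>0$ such that each of the two functions is at most $\epsilon$ wherever the other is at most $\delta$. Such functions have the same zeros. The relation $\sim$ is preserved by sums and products, and by suprema and infima over a variable.

**Definition 4.5** A function $G:\mathbb R^n\to[0,1]$ is *tame* if there are bounded nonnegative definable functions $g^0(\boldsymbol x)$, $g^1(\boldsymbol x)$ and $\rho(\boldsymbol x,\boldsymbol x')$ with the following properties.

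(T1) $G\sim g^0$ and $1-G\sim g^1$.

(T2) $|G(\boldsymbol x)-G(\boldsymbol x')|\le\rho(\boldsymbol x,\boldsymbol x')$.

(T3) For every rational $\epsilon>0$ there is a partition of $\mathbb R^n$ into finitely many definable sets $C$, with rationals $q_C\in[0,1]$, such that $\rho\le\epsilon$ on $C\times C$ and $|G-q_C|\le\epsilon$ on $C$.

By (T1), the sets $\{G=0\}$ and $\{G=1\}$ are definable. Tameness also locates discontinuities. For a tame $G(\boldsymbol x,w)$, put

$$E_G(\boldsymbol x):=\{w\mid \rho(\boldsymbol xw,\boldsymbol xw')\not\to0\text{ as }w'\to w\}. \tag{5}$$

This is a definable family, and by (T2) the function $G(\boldsymbol x,\cdot)$ is continuous outside $E_G(\boldsymbol x)$. Every point of $E_G(\boldsymbol x)$ is a boundary point of the fiber over $\boldsymbol x$ of some set $C$ from (T3), for some rational $\epsilon$. So $E_G(\boldsymbol x)$ is countable, and by o-minimality it is finite.

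**Lemma 4.6** For every deterministic formula there is a tame function that gives its value over every domain. The functions $g^0,g^1,\rho$ and, given $\epsilon$, the data in (T3) can be found effectively. On deterministic formulas, *mean* is the Lebesgue integral over $[0,1]$.

**Proof:** We use induction on the formula. Note that tameness is preserved by substitution of definable maps: substitute into $g^0,g^1,\rho$ and pull back the partitions.

*Definable functions.* For $f$, take $g^0=f$, $g^1=1-f$ and $\rho=|f(\boldsymbol x)-f(\boldsymbol x')|$. Partition by the preimages of short rational intervals.

*Convex combinations.* For $G_1G_2+(1-G_1)G_3$, take

$$g^0=g_1^0g_2^0+g_1^1g_3^0,\qquad g^1=g_1^0g_2^1+g_1^1g_3^1,\qquad\rho=\rho_1+\rho_2+\rho_3 .$$

For (T3), use the common refinement of the three partitions for $\epsilon/3$, and the corresponding convex combinations of their rationals.

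*Links.* By compactness, $h$ is bounded away from 0 and 1. Take $g^0=g^1=1$ and $\rho=\Lambda\sum_j\rho_j$. For (T3), refine sufficiently fine partitions for the arguments, and approximate $h$ at the corresponding rational points.

In the remaining cases, let $G(\boldsymbol x,w)$ be tame with data $g^0,g^1,\rho$.

*Maximum.* Put $H(\boldsymbol x):=\sup_{w\in\mathbb R}G(\boldsymbol x,w)$. Then $H\sim\sup_wg^0$ and $1-H\sim\inf_wg^1$. For (T2), take the larger of

$$\sup_w\inf_{w'}\rho(\boldsymbol xw,\boldsymbol x'w')\quad\text{and}\quad\sup_{w'}\inf_{w}\rho(\boldsymbol xw,\boldsymbol x'w').$$

For (T3), take the partition for $G$ and $\epsilon$. Classify $\boldsymbol x$ by which of its sets $C$ have a nonempty fiber over $\boldsymbol x$, and use the largest of their $q_C$.

If $\boldsymbol x$ lies in a domain $K$, then each of these nonempty fibers meets $K$, because $K\preceq\mathscr R$. The suprema over $K$ and over $\mathbb R$ thus differ by at most $2\epsilon$ for every $\epsilon$, and so they agree.

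*Mean.* By (T3), $G(\boldsymbol x,\cdot)$ is a uniform limit of step functions. Its averages along any sample therefore converge to $H(\boldsymbol x):=\int_0^1G(\boldsymbol x,w)\,dw$. For a nonnegative function $g$ of $w$, put

$$\|g\|:=\inf_{t>0}\bigl(t+\lambda\{w\in[0,1]\mid g(w)>t\}\bigr),$$

where $\lambda$ is Lebesgue measure. By (O1), this operation takes definable families to definable functions.

Now $H(\boldsymbol x_n)\to0$ iff $G(\boldsymbol x_n,\cdot)\to0$ in measure. Since $G\sim g^0$, this holds iff $g^0(\boldsymbol x_n,\cdot)\to0$ in measure, that is, iff $\|g^0(\boldsymbol x_n,\cdot)\|\to0$. The same argument applies to $1-H$ and $g^1$. This proves (T1). Property (T2) holds with

$$\rho_H(\boldsymbol x,\boldsymbol x'):=\|\,w\mapsto\rho(\boldsymbol xw,\boldsymbol x'w)\,\|.$$

For (T3), take the partition for $G$ and $\epsilon/2$. Let $b\ge1$ bound the total number of boundary points of its fibers over any $\boldsymbol x$, and choose $n\ge4b/\epsilon$. Classify $\boldsymbol x$ by the sets $C_1,\ldots,C_n$ that contain $(\boldsymbol x,\frac1n),\ldots,(\boldsymbol x,\frac nn)$. For all but at most $b$ values of $i$, the interval $(\frac{i-1}n,\frac in]$ lies in the fiber of $C_i$ over $\boldsymbol x$. Within one class we therefore have

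$$\rho_H\le\frac\epsilon2+\frac{2b}n\le\epsilon,\qquad\Bigl|H-\frac1n\sum_iq_{C_i}\Bigr|\le\frac\epsilon2+\frac bn\le\epsilon .$$

*Noisy-or.* By (T1), the sets $Z(\boldsymbol x):=\{w\mid G(\boldsymbol x,w)>0\}$ form a definable family. If $Z(\boldsymbol x)$ is infinite, it contains an interval that avoids $E_G(\boldsymbol x)$. Then $G(\boldsymbol x,\cdot)$ exceeds a positive constant at infinitely many rationals, and the value is 1 over every domain.

Otherwise $Z(\boldsymbol x)=\{e_1(\boldsymbol x),\ldots,e_n(\boldsymbol x)\}$, where $n=|Z(\boldsymbol x)|$ is bounded and the $e_l$ are definable. These points belong to every domain containing $\boldsymbol x$, and the value is

$$1-\prod_{l\le n}\bigl(1-G(\boldsymbol x,e_l(\boldsymbol x))\bigr). \tag{6}$$

There are finitely many cases, each definable. So the result is obtained from $G$ and definable functions by substitutions and convex combinations, and is tame.

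All steps are effective, since the only information needed about $\mathscr R$ consists of bounds from (O1). □

### 4.3 COMPUTING THE PROBABILITIES

We can now remove the random atoms from all combination functions.

**Theorem 4.7** Let $\mathscr R$ be o-minimal, $N$ a network, and $F(\boldsymbol v)$ a probability formula over $\{r_1,\ldots,r_i\}$. One can effectively find a local formula $F^*(\boldsymbol v)$ over $\{r_1,\ldots,r_i\}$ such that

$$F(\boldsymbol d)[\mathscr M_U]=F^*(\boldsymbol d)[\mathscr M_U]$$

for every domain, countable or not, every generic seed $U$ on it, and every tuple $\boldsymbol d$ from it. Each of *max*, *mean* and links is used in $F^*$ only if it is used in $F$ or $N$.

In particular, the network $N^*$ with formulas $F^*_{r_i}$ generates the same structure as $N$ from every generic seed. In $N^*$, a ground atom has a bounded number of ancestors, and their arguments are definable functions of its own.

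Before proving the theorem, we describe a calculation that is used both in its proof and in its applications. A local formula amounts to a *table* of deterministic formulas, one for each assignment of truth values to its atoms. Conversely, nested convex combinations turn any such table into a local formula.

Let $F(\boldsymbol x)$ be local over $\{r_1,\ldots,r_i\}$, and suppose that $F^*_{r_1},\ldots,F^*_{r_i}$ are available. List the atoms of $F$. With each listed atom $r(\boldsymbol t)$, also list the atoms of $F_r^*(\boldsymbol t)$. As $N$ is non-recursive, this yields a finite *ancestor list* $a_1(\boldsymbol x),\ldots,a_m(\boldsymbol x)$, which we order by relation symbol. For $\sigma\in\{0,1\}^m$, define two kinds of deterministic formulas by replacing atoms with their values under $\sigma$:

- $G_\sigma(\boldsymbol x)$ is obtained from $F$;
- $p_{j,\sigma}(\boldsymbol x)$ is obtained from $F_r^*(\boldsymbol t)$, where $a_j=r(\boldsymbol t)$. It depends only on $\sigma_1,\ldots,\sigma_{j-1}$.

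Now fix a generic seed $U$ and a value of $\boldsymbol x$ in its domain. Suppose that each index $j$ has been declared *fixed*, *repeated* or *fresh*, where a repeated $j$ comes with an index $l<j$ such that $a_j(\boldsymbol x)=a_l(\boldsymbol x)$. Call $\sigma$ *compatible* if it gives each fixed atom its truth value in $\mathscr M_U$, and has $\sigma_j=\sigma_l$ for each repeated $j$. Put

$$B_\sigma(\boldsymbol x):=\prod_{j\text{ fresh}}\begin{cases}(0,\,p_{j,\sigma}(\boldsymbol x)]&\sigma_j=1\\(p_{j,\sigma}(\boldsymbol x),\,1]&\sigma_j=0,\end{cases}\qquad\pi_\sigma(\boldsymbol x):=\mathrm{vol}(B_\sigma(\boldsymbol x)).$$

Because the intervals are half-open, $B_\sigma$ is empty whenever $\pi_\sigma=0$. The vector $\tau(\boldsymbol x)$ of actual truth values is compatible. For every compatible $\sigma$, equation (2) and induction on $j$ give

$$\tau(\boldsymbol x)=\sigma\quad\text{iff}\quad(U(a_j(\boldsymbol x)))_{j\text{ fresh}}\in B_\sigma(\boldsymbol x). \tag{7}$$

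Finally, once the truth values of the fixed atoms are specified,

$$\sum_{\sigma\text{ compatible}}\pi_\sigma G_\sigma \tag{8}$$

is a deterministic formula. It is a nested convex combination that branches on the fresh indices in increasing order.

**Corollary 4.8** Let $\mathscr R$ be o-minimal. Given a network $N$ and a query $F(\boldsymbol v)$, one can effectively find

(a) a deterministic formula whose value at $\boldsymbol d$ is $P^N_F(\boldsymbol d)$;

(b) $L$-formulas defining $\{\boldsymbol d\mid P^N_F(\boldsymbol d)=0\}$ and $\{\boldsymbol d\mid P^N_F(\boldsymbol d)=1\}$;

(c) for each rational $\epsilon>0$, a definable function with finitely many rational values that is everywhere within $\epsilon$ of $P^N_F$.

If the theory of $\mathscr R$ is decidable, then the probability of a first-order sentence can be computed to any precision, and it is decidable whether it is 0 and whether it is 1.

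Conditional probabilities are covered as well. One first decides whether the evidence has positive probability, and then approximates a quotient.

**Proof of corollary 4.8 and theorem 3.2:** Form the ancestor list of $F^*$. Partition the space of tuples $\boldsymbol d$ definably, according to which of the atoms $a_j(\boldsymbol d)$ coincide. On each part, declare the first occurrence of each ground atom fresh and all other occurrences repeated.

Over a countable domain, the seed is almost surely generic by lemma 4.3, and its values at the fresh atoms are independent and uniform. By (7), the expected value of $F(\boldsymbol d)$ is (8). Combining the parts gives one deterministic formula. By lemma 4.6, its value does not depend on the domain. By definition 3.1, it is also the expected value in every separable realization. This proves the uniqueness assertion of theorem 3.2, and (a). Parts (b) and (c) are (T1) and (T3) for this formula.

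For existence, take an independent sample and the set $\Gamma$ of theorem 4.4. Let $\mu$ be the product measure. Since $\Gamma$ has outer measure 1, the equation $P(A\cap\Gamma):=\mu(A)$ defines a probability measure on $\Gamma$, under which the coordinates are independent and uniform. Take its completion.

Let $U\in\Gamma$, and let $K\preceq\mathscr R$ contain the sample. The restriction of $U$ to $\mathrm{At}(K)$ is generic too. By theorem 4.7, the structures over $\mathbb R$ and over $K$ are both generated by $N^*$. The $N^*$-ancestors of an atom over $K$ are again atoms over $K$, so the two structures agree on $\mathrm{At}(K)$. Thus $F^*(\boldsymbol d)$, and with it $F(\boldsymbol d)$, has the same value in both whenever $\boldsymbol d$ is from $K$. The realization is separable. □

In the realization just constructed, theorem 4.7 holds at every point of the probability space and for all real tuples at once.

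**Proof of theorem 4.7:** We use induction on $i$, and for fixed $i$ induction on $F$. For $i=0$ the formula is deterministic, hence local. For $i>0$, the outer induction provides $F^*_{r_1},\ldots,F^*_{r_i}$. Rules (i)–(iv) of definition 2.1 preserve locality. It remains to treat $\textit{comb}\{F\mid w\}$, where $F(\boldsymbol v,w)$ is local. Form the ancestor list of $F$ and the formulas $G_\sigma$ and $p_{j,\sigma}$.

*Step 1: dividing the line.* There is a definable family of finite sets $E(\boldsymbol v)\supseteq\{0,1\}$ such that the following hold, as functions of $w$, on every interval $J$ of the complement of $E(\boldsymbol v)$.

1. Each $a_j$ is constant or injective.
2. Each equation $a_j=a_l$ holds everywhere or nowhere.
3. All $G_\sigma$ and $p_{j,\sigma}$ are continuous.
4. Each of $G_\sigma$, $p_{j,\sigma}$ and $1-p_{j,\sigma}$ vanishes everywhere or nowhere.

For 1, include every point at which some argument of some $a_j$ fails to be, on a neighborhood, continuous and either constant or strictly monotone. There are finitely many by (O2). For 3, include the sets (5), using lemma 4.6. For 2 and 4, include the boundary points of the relevant sets, which are definable by (T1).

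By (O1), we can partition the space of $\boldsymbol v$ into finitely many definable parts such that, on each part, the size $n$ of $E(\boldsymbol v)$ is constant, and so are the alternatives in 1, 2 and 4 on each of the $n+1$ intervals. It suffices to treat one part. Let $e_1(\boldsymbol v)<\dots<e_n(\boldsymbol v)$ list $E(\boldsymbol v)$, and choose a definable point $e_J(\boldsymbol v)$ in each interval $J$.

On $J$, declare $j$ fixed if $a_j$ is constant. Among the other indices, declare $j$ repeated if $a_j=a_l$ for some $l<j$, and fresh otherwise. We will give the result as a table over the atoms

$$a_j(\boldsymbol v,e_l(\boldsymbol v))\quad(j\le m,\ l\le n),\qquad a_j(\boldsymbol v,e_J(\boldsymbol v))\quad(j\text{ fixed on }J). \tag{9}$$

Their truth values determine which $\sigma$ are compatible on each $J$. They also turn every $F(\boldsymbol v,e_l(\boldsymbol v))$ into a deterministic formula.

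*Step 2: frequencies on an interval.* Fix a domain $(K,s)$, a generic seed $U$, and a tuple $\boldsymbol d$ from $K$ in the part under consideration. Note that $E(\boldsymbol d)\subseteq K$. Let $c$ be an integer, let $J'\subseteq J\cap(c,c+1)$ be an open interval, and put $w_t:=s_t+c$.

By 1 and 2, the maps $w\mapsto a_j(\boldsymbol d,w+c)$ with $j$ fresh form a curve on every rational subinterval of $J'-c$. By (3), the points consisting of $w_t\in J'$ and the seed values of the fresh atoms at $w_t$ are therefore equidistributed in the product of $J'$ with the unit cube. By 3, the box $B_\sigma(\boldsymbol d,w)$ varies continuously with $w$, so the set $\{(w,\boldsymbol u)\mid w\in J',\ \boldsymbol u\in B_\sigma(\boldsymbol d,w)\}$ has a null boundary. With (7) we obtain

$$\lim_{T\to\infty}\frac1T\sum_{\substack{t\le T,\ w_t\in J'\\ \tau(\boldsymbol d,w_t)=\sigma}}g(w_t)=\int_{J'}g(w)\,\pi_\sigma(\boldsymbol d,w)\,dw \tag{10}$$

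for every compatible $\sigma$ and every bounded continuous $g$ on $J'$.

Call $\sigma$ *possible on $J$* if it is compatible and $\pi_\sigma$ is positive on $J$. By 4, this depends only on the part and on the truth values of (9). If $\sigma$ is not possible, then by (7) it never occurs as $\tau(\boldsymbol d,w)$ for $w\in J\cap K$. If it is possible, then by (10) it occurs infinitely often in every open subinterval of $J$.

*Step 3: the table entries.* For *mean*, apply (10) with $c=0$ and $g=G_\sigma(\boldsymbol d,\cdot)$ to each $J\subseteq(0,1)$. Only finitely many sample points lie in $E(\boldsymbol d)$. The averages of $F(\boldsymbol d,\cdot)$ thus converge to

$$\sum_{J\subseteq(0,1)}\int_J\ \sum_{\sigma\text{ compatible on }J}\pi_\sigma G_\sigma\,dw .$$

This is the value of $\textit{mean}\{H\mid w\}$, where the deterministic formula $H$ is given by (8) on each $J$ and by 0 on $E(\boldsymbol v)$.

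For *max*, step 2 and the continuity of the $G_\sigma$ show that the supremum of $F(\boldsymbol d,\cdot)$ on $J\cap K$ is

$$\max_{\sigma\text{ possible on }J}\ \sup_{w\in J}G_\sigma(\boldsymbol d,w).$$

The table entry is the maximum of these finitely many values and of the values $F(\boldsymbol d,e_l(\boldsymbol d))$. It is given by a deterministic formula.

For *n-o*, suppose first that $G_\sigma$ is positive on $J$ for some $J$ and some $\sigma$ possible on $J$. On a compact subinterval, $G_\sigma$ is bounded below by a positive constant and $\sigma$ occurs infinitely often. The entry is then 1. Otherwise $F(\boldsymbol d,\cdot)$ vanishes on $K\setminus E(\boldsymbol d)$, and the entry is $1-\prod_l(1-F(\boldsymbol d,e_l(\boldsymbol d)))$.

In each case the entry is a deterministic formula in $\boldsymbol v$ that depends only on the part and on the truth values of (9). The construction is effective. It introduces *max* and *mean* only in their own cases, and introduces no new links. □

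In example 2.4, the construction replaces $A(v)$ by $\int_0^1w/(1+(v-w)^2)\,dw$, and $B(v)$ by a formula in the four atoms $\textit{contact}(v,v\pm\frac12)$ and $\textit{source}(v\pm\frac12)$. This confirms the value $\frac25+\frac3{10}\ln2$.

### 4.4 EXACT VALUES

For two sublanguages we can say precisely which numbers occur as probabilities.

**Proposition 4.9** Let $\mathscr R$ be the real field. Consider the probabilities of first-order sentences under networks without links.

(a) For networks without *mean*, these are exactly the algebraic numbers in $[0,1]$, and they can be computed exactly.

(b) For networks without *max*, these are exactly the volumes of definable subsets of the cubes $[0,1]^m$. The translations in both directions are computable.

**Proof:** The formula of corollary 4.8(a) obeys the same restriction as the network.

In case (a), it describes a definable number, since suprema and (6) preserve definability. The definable numbers are the real algebraic ones, and each of those in $[0,1]$ is itself a probability formula.

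In case (b), we show that every deterministic formula without *max* and links has the form $\int_{[0,1]^m}f(\boldsymbol x,\boldsymbol y)\,d\boldsymbol y$ for a definable $f$ with values in $[0,1]$. This form is preserved by substitutions. It is preserved by convex combinations if disjoint integration variables are used, by means through Fubini's theorem, and by noisy-or through (6). The integral is the volume under the graph of $f$.

Conversely, the volume of a definable subset of a cube is an iterated mean of its indicator function. This mean can serve as the formula of a node. □

Such volumes are periods in the sense of Kontsevich and Zagier (2001). Every nonzero real period is, up to sign, the volume of a compact definable set (Viu-Sos 2021). So an exact equality test in case (b) amounts to the equality problem for periods, presented as volumes.

## 5 THE CONTINUUM: LIMITS OF COMPUTABILITY

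We now drop the assumption of o-minimality. Fix any countable domain $K\preceq\mathscr R$. Say that *inference is computable* if some algorithm, given a network, a first-order sentence and a rational $\epsilon>0$, returns the probability of the sentence over $K$ to within $\epsilon$.

**Theorem 5.1** Let $\mathscr R$ be an expansion of the real field by closed subsets of the spaces $\mathbb R^n$. Inference is computable if and only if $\mathscr R$ is o-minimal and has a decidable theory.

If such an $\mathscr R$ is not o-minimal, let $N$ have a single unary node $r$ with $F_r=1/2$. There is a computable map $\psi\mapsto\psi^*$ from sentences of arithmetic to first-order queries, such that $\psi^*$ has probability 1 if $\psi$ is true and 0 if it is false. This holds over every countable domain, and hence in every separable realization.

**Proof:** Sufficiency is corollary 4.8. Decidability is necessary because $L$-sentences are queries. It remains to prove the second assertion.

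A structure has *uniform finiteness* if in every definable family of subsets of its universe the finite members have bounded size. Dolich, Miller and Steinhorn (2010) prove the following: if a definably complete expansion of a densely ordered group has uniform finiteness, then its reduct generated by the open definable sets is o-minimal. Every structure on the real line is definably complete, and our $\mathscr R$ has the same definable sets as this reduct. So if $\mathscr R$ is not o-minimal, there is a formula $\theta(\boldsymbol v,z)$ whose fibers

$$X_{\boldsymbol d}:=\{z\mid\theta(\boldsymbol d,z)\}$$

include arbitrarily large finite sets. By elementarity this remains true for $\boldsymbol d$ from $K$, and the finite fibers over such $\boldsymbol d$ lie in $K$. Finiteness of $X_{\boldsymbol d}$ is a definable property of $\boldsymbol d$, since it means that $X_{\boldsymbol d}$ is closed, bounded and discrete.

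A finite set has infinitely many pairwise disjoint integer translates, and $K$ has countably many finite subsets. So the following holds almost surely:

$$\text{for all finite }Z\subseteq X\subseteq K\text{ there is }u\in K\text{ with }Z=\{x\in X\mid r(u+x)\}. \tag{11}$$

We interpret arithmetic, uniformly, in every structure satisfying (11). A number is represented by a pair $(\boldsymbol d,u)$ with $X_{\boldsymbol d}$ finite. It stands for the size of $\{x\in X_{\boldsymbol d}\mid r(u+x)\}$. By (11), every natural number is represented.

Let $Y,Y',Y''$ be three such sets and $X$ their union. For all but finitely many $c$, the map $(x,y,z)\mapsto x+cy+c^2z$ is injective on $X^3$. Apply (11) to its image. It follows that

$$\{(x,y,z)\in X^3\mid r(u+x+cy+c^2z)\}$$

runs through all ternary relations on $X$ as $u$ and $c$ run through $K$. First-order formulas can therefore quantify over all relations of arity at most three on $X$.

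In particular, they can state that there is a bijection $Y\to Y'$, that $Y''$ is a disjoint union of injective images of $Y$ and $Y'$, and that there is a bijection $Y\times Y'\to Y''$. These statements define equality, addition and multiplication of the represented numbers. Let $\psi^*$ be the resulting translation of $\psi$. □

For example, the real field with a predicate for $\{2^n\mid n\in\mathbb Z\}\cup\{0\}$ has a decidable theory (van den Dries 1985), but inference over it is not computable.

Two restrictions in our syntax cannot simply be dropped either, even over the real field. First, the well-founded recursion "$r(v)$ iff $v=0$, or $v\ge1$ and $r(v-1)$" defines the natural numbers. Second, links must not be allowed to have arbitrary zeros. The computable Lipschitz function $x^2\sin^2(\pi/x)$ vanishes in $(0,1]$ exactly at the points $1/n$, and noisy-or over a dummy variable detects this. In both cases queries can express true arithmetic.

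## 6 RELATED WORK AND CONCLUSION

Theorem 4.7 follows the plan of Jaeger (1998), who derives almost sure extension axioms and uses them to eliminate combination functions. On a bare set, the resulting formulas take finitely many values and involve only the arguments of the atom being defined. Here they take a continuum of values, need not be definable, and involve further points determined by the geometry.

The closest model-theoretic work concerns generic relations added to a theory with uniform finiteness (Winkler 1975, Chatzidakis & Pillay 1998). Dolich, Miller and Steinhorn (2010) study such expansions in the o-minimal case. For first-order queries about independent relations with constant probabilities, our elimination is a probabilistic form of these results, and the distinction between fixed and fresh atoms comes from them. They do not treat varying probabilities or aggregation. Using random sets to quantify over finite relations, as in theorem 5.1, is a familiar method in non-convergence proofs (Compton, Henson & Shelah 1987).

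The trace construction on a set of outer measure 1 is due to Doob (1937). Judd (1985) and Sun (2006) obtain laws of large numbers for a continuum of independent variables by extending product measures. Theorem 4.4 provides what nested quantification needs, namely such a law along all definable curves simultaneously. Wu et al. (2018) give semantics to Bayesian networks with uncountably many variables. They work with the product $\sigma$-algebra, in which quantified statements over the continuum are in general not events. Singla and Domingos (2007) and Belle (2017) treat relational models over countably infinite domains.

Definable approximations to volumes, as in (T3), were studied by Karpinski and Macintyre (2000). Benedikt and Libkin (2002) examine the difficulty of adding volume operators to constraint query languages. Cluckers and Miller (2011) describe a class of functions that contains the semialgebraic ones and is closed under integration. Lemma 4.6 keeps less exact information than their description, but this information survives arbitrary alternations of integrals, suprema and zero tests.

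Means have also been eliminated asymptotically over growing finite domains (Koponen & Weitkämper 2023, Adam-Day, Benedikt & Larrauri 2025), including domains with a background of bounded degree or bounded height (Koponen 2024, Koponen & Tousinejad 2024). Our results concern the infinite model itself. We do not claim that it is a limit of finite ones. First-order convergence already fails for a random binary relation on a finite linear order (Compton, Henson & Shelah 1987).

In summary, uncountability, real geometry and averaging are jointly compatible with computable inference in non-recursive RBNs. For decidable expansions of the real field by closed sets, o-minimality is the exact condition. We have not analyzed the complexity of the procedure, and we have not treated means normalized by the volume of a varying region in several dimensions.
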